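# Learning attractive Gaussian graphical models from subquadratically many covariance queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a Gaussian graphical model without reading its whole covariance matrix is a basic problem in large-scale structure learning. Existing algorithms with $o(n^2)$ covariance queries need a tree-like graph and, beyond trees, generic parameters. In this paper, we show that a sign constraint can replace both requirements. If all partial correlations are nonnegative and the graph is connected with maximum degree $\Delta$, the precision matrix can be recovered exactly from $O((\Delta n)^{5/3}\log^2 n)$ queries in expectation. Nothing is assumed about the treewidth, the edge strengths or the condition number. For fixed $\Delta$, the number of arithmetic operations is also subquadratic. The proof does not use symmetry, and gives the same bound for learning weighted graphs from effective resistances and Markov chains from hitting times or personalized PageRank scores. Finally, we show that two negative partial correlations already force $\Omega(n^2)$ queries.

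## 1 Introduction

The graph of a Gaussian graphical model on $n$ variables is the support of the precision matrix $K=\Sigma^{-1}$. A graph of maximum degree $\Delta$ has only $O(\Delta n)$ parameters, yet the standard estimators start from all $n^2$ entries of the covariance matrix $\Sigma$. In applications such as gene expression analysis, even storing these entries can be too expensive. One would therefore like to recover $K$ from a small, adaptively chosen part of $\Sigma$.

Lugosi et al. [10] formalized this problem with an oracle that returns one exact entry of $\Sigma$ per query. They recovered bounded-degree trees with $O(n\log^2 n)$ queries, and connected graphs of bounded degree and bounded treewidth with $O(n\log^5n)$ queries. They also proved an $\Omega(\Delta n)$ lower bound for trees. Later, Burova et al. [4] studied property testing of trees in the same model. The bounded treewidth result assumes that $\Sigma$ is generic, meaning that the rank of each submatrix $\Sigma_{AB}$ equals the size of a smallest separator of $A$ and $B$. These hypotheses exclude many natural models. Grids and expanders have large treewidth, and even a four-cycle with equal weights is not generic.

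The same problem arises in network inference. Wittmann et al. [15] and Hoskins et al. [6] studied the recovery of a graph from random walk similarities, such as hitting times, effective resistances and personalized PageRank scores. Bennett et al. [1] studied the query complexity of effective resistances. They gave an efficient algorithm when a tree decomposition of small width is supplied. They also pointed out that no subquadratic reconstruction algorithm was known for any family beyond bounded-degree trees.

More is known for shortest path queries in unweighted graphs of bounded degree. Kannan et al. [7] used the landmarks of Thorup and Zwick [14] to obtain $\widetilde O(n^{3/2})$ queries, and Buraczewski and Gawrychowski [3] recently obtained $n^{4/3+o(1)}$. In that setting, adjacent vertices are close to each other and one query decides adjacency. Neither holds for covariances: the endpoints of a weak edge can be less correlated than most nonadjacent pairs.

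The purpose of this paper is to break the quadratic barrier for all connected bounded-degree *attractive* models, that is, those with $K_{uv}\le0$ for $u\ne v$. These are the totally positive (MTP$_2$) Gaussian distributions [8], and they include Gaussian free fields. Their estimation is well studied [9, 13], but with access to the full sample covariance matrix. We prove that $O((\Delta n)^{5/3}\log^2n)$ queries suffice (Theorem 2). To our knowledge, this is the first subquadratic bound for this class, and also for bounded-degree weighted graphs under resistance queries.

To obtain it, we first rescale $K$ so that it describes a random walk. We then show that a simple exchange rule, which stores only $\Delta$ vertices, collects the neighbors of a vertex in order of decreasing weight. Next, we show that the distribution with which the heaviest missing neighbor hits a set of landmarks is dominated by a computable measure of mass $O(\Delta)$, however weak the edge is. Finally, we construct landmarks for which any such measure dominates few vertices.

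Section 2 introduces the model and the random walk. Section 3 recovers the neighborhoods from suitable landmarks. Section 4 constructs the landmarks and proves the main theorem. Section 5 gives applications and a lower bound, and Section 6 concludes.

We use the following notation.

- $V=\{1,\dots,n\}$ with $n\ge2$. The $v$-th unit vector is $e_v$, and $\mathbf 1$ is the all-ones vector.
- $\Sigma_{AB}$ is the submatrix with rows $A$ and columns $B$, and $\Sigma_{AA}^{-1}$ means $(\Sigma_{AA})^{-1}$.
- $\Sigma_{wz|S}:=\Sigma_{wz}-\Sigma_{wS}\Sigma_{SS}^{-1}\Sigma_{Sz}$.
- For a nonnegative vector $\nu$, $|\nu|$ is the sum of its entries.
- $\widetilde O$ hides powers of $\log n$.

## 2 The covariance query model with sign constraints

Let $K\in\mathbb R^{n\times n}$ be an unknown invertible matrix, not necessarily symmetric, and let $\Sigma=K^{-1}$. A query $(u,v)$ returns $\Sigma_{uv}$ exactly. Arithmetic operations and comparisons of real numbers have unit cost. The graph of $K$ has an edge $u\to v$ whenever $u\neq v$ and $K_{uv}\ne0$. We write $N(u)$ for the set of out-neighbors of $u$. Two assumptions are in force in Sections 2–4.

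**Assumption 1.** $K$ is an M-matrix: $K_{uv}\le0$ for $u\ne v$, and all entries of $\Sigma$ are nonnegative.

**Assumption 2.** The graph of $K$ is strongly connected, and all in-degrees and out-degrees are at most a known integer $\Delta$.

A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse [2, Chapter 6]. Hence every attractive Gaussian model satisfies Assumption 1. Some form of Assumption 2 is necessary. Distinguishing the empty graph from a single edge takes $\Omega(n^2)$ queries, and so does recovering a tree of unbounded degree [10].

We attach a random walk to $K$ by a Doob transform. A related rescaling is used in the analysis of attractive models in [9]. Fix a root $o\in V$ and query the column $h:=\Sigma e_o$, so that $Kh=e_o$.

The vector $h$ is strictly positive. Indeed, if $h_u=0$, then $0\le(Kh)_u=\sum_{v\ne u}K_{uv}h_v$ forces $h_v=0$ on $N(u)$. Strong connectivity would then give $h=0$, which is impossible. For $v\ne u$, define
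$$
c(u,v):=-K_{uv}h_v\ge0,\qquad p(u,v):=\frac{c(u,v)}{K_{uu}h_u},
$$
and put $p(u,u)=0$. The equation $Kh=e_o$ says that
$$
K_{uu}h_u=\sum_{v\neq u}c(u,v)+1_{\{u=o\}}.
$$
Thus $p$ is the transition matrix of a walk that can die only when it leaves $o$. Since $o$ is reachable from every vertex, the walk dies almost surely.

For a nonempty set $W\subseteq V$, let $\tau_W\ge0$ be the first time the walk is in $W$. For $w\in W$, let $\omega^W_v(w)$ be the probability that the walk from $v$ reaches $W$ and first does so at $w$. We have $|\omega^W_v|\le1$, with equality if $o\in W$. By the Markov property,
$$
(Kf)_v=0\ \text{ for all } v\notin W\quad\Longrightarrow\quad \frac{f_v}{h_v}=\sum_{w\in W}\omega_v^W(w)\frac{f_w}{h_w}\ \text{ for all }v, \tag{1}
$$
because the hypothesis says that $f/h$ is harmonic for $p$ outside $W$.

A *landmark set* is a set $S\subseteq V$ containing $o$. For such a set, define
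$$
g_S(w,z):=\mathbb P_w(\tau_{\{z\}}\le\tau_S)=\omega_w^{S\cup\{z\}}(z),\qquad m_S(z):=\sum_{w\in V}g_S(w,z).
$$
We call $m_S(z)$ the *load* of $z$. Both quantities are nonincreasing in $S$, and neither changes when $z$ itself is added to $S$.

The next lemma expresses these probabilities through entries of $\Sigma$.

**Lemma 1.** *For every nonempty $W\subseteq V$, the matrix $\Sigma_{WW}$ is invertible, and*
$$
\omega_v^W(w)=(\Sigma_{vW}\Sigma_{WW}^{-1})_w\,\frac{h_w}{h_v},\qquad v\in V,\ w\in W. \tag{2}
$$
*For distinct $u,w\in W$,*
$$
c_W(u,w):=-(\Sigma_{WW}^{-1})_{uw}\,h_w=\sum_{v\in N(u)}c(u,v)\,\omega_v^W(w). \tag{3}
$$
*For a landmark set $S$ and $z\notin S$,*
$$
g_S(w,z)=\frac{h_z\,\Sigma_{wz|S}}{h_w\,\Sigma_{zz|S}}. \tag{4}
$$

*Proof.* Suppose that $\Sigma_{WW}y=0$. The vector $f=\Sigma_{VW}y$ vanishes on $W$, and $Kf$ vanishes outside $W$. By (1), $f=0$, and so $y=0$.

Let $\Phi=\Sigma_{VW}\Sigma_{WW}^{-1}$. Then $\Phi_{WW}=I$, the rows of $K\Phi$ outside $W$ vanish, and $(K\Phi)_{WW}=\Sigma_{WW}^{-1}$. Applying (1) to the columns of $\Phi$ gives (2). Since $\Phi_{uw}=0$ for distinct $u,w\in W$, we have $(\Sigma_{WW}^{-1})_{uw}=\sum_{v\in N(u)}K_{uv}\Phi_{vw}$. Together with (2), this gives (3).

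Finally, the vector $f_v=\Sigma_{vz|S}$ vanishes on $S$, and $Kf$ is supported on $S\cup\{z\}$. Its entry $f_z$ is a ratio of two principal minors of $\Sigma$, so it is nonzero. Now (4) follows from (1) with $W=S\cup\{z\}$. $\square$

## 3 Recovery of the neighborhoods from landmarks

Fix a vertex $u$. For the analysis, order its out-neighbors as $v_1,\dots,v_d$, where $d\le\Delta$ and the weights $c_i:=c(u,v_i)$ satisfy $c_1\ge\dots\ge c_d>0$.

The algorithm maintains a set $T\subseteq V\setminus\{u\}$ with $|T|\le\Delta$. To *offer* a vertex $w\ne u$ means the following.

> Set $T':=T\cup\{w\}$. If $|T'|=\Delta+1$, delete from $T'$ one element $x$ that minimizes $c_{T'\cup\{u\}}(u,x)$. The resulting set is the new $T$.

If the entries of $\Sigma$ on $T\cup\{u\}$ are stored, an offer needs $O(\Delta)$ new queries and $O(\Delta^3)$ operations. The rule is a backward elimination step of regression. Its analysis uses the counting argument behind the Misra–Gries algorithm for frequent items [11].

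**Proposition 1.** *Let $1\le j\le d$. If $T'\supseteq\{v_1,\dots,v_j\}$, then none of $v_1,\dots,v_j$ is deleted.*

*Proof.* We may assume that $|T'|=\Delta+1$. Put $W=T'\cup\{u\}$. For $i\le j$, the measure $\omega^W_{v_i}$ is the unit mass at $v_i$. Hence (3) gives $c_W(u,v_i)\ge c_i\ge c_j$, and also
$$
\sum_{x\in T'\setminus\{v_1,\dots,v_j\}}c_W(u,x)\le\sum_{i>j}c_i\le(\Delta-j)\,c_j .
$$
The sum on the left has $\Delta+1-j$ terms, so one of them is strictly smaller than $c_j$. $\square$

Thus $\Delta$ passes through all of $V$ would find $N(u)$. To save queries, we replace $V$ in each pass by a short list that contains the heaviest missing neighbor.

Let $U=T\cup\{u\}$, let $S$ be a landmark set, and put $W=U\cup S$. Define $\nu(s):=c_W(u,s)$ for $s\in S\setminus U$, and $\nu(s):=0$ for $s\in S\cap U$. With the convention that $\nu/|\nu|=0$ when $\nu=0$, let
$$
\rho^S:=\Delta\,\frac{\nu}{|\nu|}+\sum_{x\in U}\omega_x^S. \tag{5}
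$$
By Lemma 1, this measure on $S$ can be computed from $h$ and $\Sigma_{WW}$. The following result is the step that removes all dependence on the edge strengths.

**Proposition 2.** *We have $|\rho^S|\le2\Delta+1$. If $v^*$ maximizes $c(u,\cdot)$ over $N(u)\setminus U$, then $\omega^S_{v^*}(s)\le\rho^S(s)$ for every $s\in S$.*

*Proof.* The first claim follows from $|U|\le\Delta+1$. For the second, let $s\in S\setminus U$. Neighbors that lie in $U$ contribute nothing to (3) at $s$, so
$$
\nu(s)=\sum_{v\in N(u)\setminus U}c(u,v)\,\omega^W_v(s).
$$
Consequently $\nu(s)\ge c(u,v^*)\,\omega^W_{v^*}(s)$ and $|\nu|\le\Delta\,c(u,v^*)$. These two inequalities give
$$
\omega^W_{v^*}(s)\le\Delta\,\nu(s)/|\nu|,\qquad s\in S\setminus U. \tag{6}
$$
This also holds if $\nu=0$, since the left side is then zero. By the strong Markov property at time $\tau_W$, for every $s\in S$,
$$
\omega^S_{v^*}(s)=1_{\{s\notin U\}}\,\omega^W_{v^*}(s)+\sum_{x\in U}\omega^W_{v^*}(x)\,\omega^S_x(s).
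$$
The claim follows from (6) and $\omega^W_{v^*}(x)\le1$. $\square$

To turn this inequality into a short list, we file each vertex under a landmark that it hits with noticeable probability.

**Definition 1.** Let $J,\ell$ be positive integers and $0<t\le1$. A *$(J,\ell,t)$-directory* consists of landmark sets $S_1,\dots,S_J$ and an assignment of every $w\in V$ to a *bucket* $(i,s)$ with $s\in S_i$. The assignment must satisfy $\omega_w^{S_i}(s)\ge t$, and each bucket must receive at most $\ell$ vertices.

**Theorem 1.** *Suppose that a $(J,\ell,t)$-directory is given, together with the rows and columns of $\Sigma$ at all its landmarks. Then $K$ can be recovered exactly and deterministically with $O(n\Delta^3J\ell/t)$ further queries.*

*Proof.* For each $u$, start with $T=\emptyset$ and make $\Delta$ passes. At the beginning of a pass, compute $\rho^{S_1},\dots,\rho^{S_J}$ from the current $T$. Let $Q$ be the union of the buckets $(i,s)$ with $\rho^{S_i}(s)\ge t$. Then offer every vertex of $Q\setminus\{u\}$.

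By Proposition 2, at most $(2\Delta+1)/t$ buckets are selected for each $i$. Therefore
$$
|Q|\le(2\Delta+1)J\ell/t. \tag{7}
$$
There are $n\Delta$ passes and each offer costs $O(\Delta)$ queries, which gives the stated bound.

We show by induction on $j\le d$ that $T\supseteq\{v_1,\dots,v_j\}$ from the end of pass $j$ onward. By Proposition 1, it suffices to show that $v_j$ is either in $T$ at the beginning of pass $j$ or is offered during that pass. If it is not in $T$, then by induction it maximizes $c(u,\cdot)$ over $N(u)\setminus U$. Its bucket $(i,s)$ then satisfies $\rho^{S_i}(s)\ge\omega^{S_i}_{v_j}(s)\ge t$, so $v_j\in Q$.

At the end, row $u$ of $K$ is supported on $U=T\cup\{u\}$. The identity $K\Sigma=I$ shows that $K_{uU}$ is row $u$ of $\Sigma_{UU}^{-1}$. $\square$

## 4 Construction of the directory and the query bound

Fix an integer $1\le b\le n$ and set
$$
t:=\frac1{2\Delta b},\qquad \ell:=9\Delta b,\qquad J:=\lceil28(1+\ln n)\ln n\rceil. \tag{8}
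$$
We build a $(J,\ell,t)$-directory in two stages. We first query the diagonal of $\Sigma$. Whenever a vertex becomes a landmark, we query its row and column. By Lemma 1, we then know $\omega^S_w$ for every $w$, and querying row $w$ reveals $g_S(w,\cdot)$.

The first stage makes all loads small. It adapts the center selection procedure of Thorup and Zwick [14] from distances to hitting probabilities, with sampled estimates as in [7].

> **Stage I.** Start with $S=\{o\}$ and $C=V\setminus\{o\}$. Repeat the following $\lceil3\log_2n\rceil$ times, stopping early if $C=\emptyset$.
>
> 1. Move each element of $C$ to $S$ independently with probability $q=\min\{1,n/(b|C|)\}$.
> 2. Draw $r=\lceil10(n/b)\ln n\rceil$ independent uniform vertices $w_1,\dots,w_r$ and query their rows.
> 3. Remove from $C$ every $z$ with $\widehat m(z):=\frac nr\sum_{i=1}^r g_S(w_i,z)\le2b$.
>
> Call the final landmark set $S_0$.

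**Proposition 3.** *With probability at least $1-2/n^2$,*
$$
m_{S_0}(z)\le4b\qquad\text{for all }z\notin S_0. \tag{9}
$$

*Proof.* Condition on the state at the beginning of a round, and let $S'$ be the landmark set after step 1. If $q=1$, then $C$ becomes empty. Otherwise, fix a trajectory of the walk and list the distinct vertices of $C$ in order of first visit. The $i$-th of them is visited by time $\tau_{S'}$ only if none of the previous $i-1$ was selected. Summing over $i$ and over the starting vertices gives
$$
\mathbb E\sum_{z\in C}m_{S'}(z)\le n\sum_{i\ge1}(1-q)^{i-1}=b|C|.
$$
The estimate $\widehat m(z)$ is unbiased for $m_{S'}(z)$. By Markov's inequality, at most $|C|/2$ vertices remain in $C$ in expectation. Hence $C$ is nonempty at the end with probability at most $n\cdot n^{-3}$.

If $m_{S'}(z)>4b$, then $\sum_i g_{S'}(w_i,z)$ is a sum of independent variables in $[0,1]$ with mean greater than $4br/n$. The Chernoff bound gives
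$$
\mathbb P(\widehat m(z)\le2b\mid S')\le e^{-br/(2n)}\le n^{-5}.
$$
There are $n$ vertices and at most $n^2$ rounds. Thus, with probability at least $1-n^{-2}$, step 3 only removes vertices of load at most $4b$. Loads never increase, so (9) follows. $\square$

For a landmark set $S$ and $w\in V$, define
$$
B_S(w):=\{z\notin S:\ g_S(w,z)\ge t\}.
$$
This set shrinks as $S$ grows. The next lemma contains the two uses of the degree bound in the construction.

**Lemma 2.** *Let $S$ be a landmark set.*

*(i) If (9) holds and $S\supseteq S_0$, then $m_S(s)\le\ell$ for every $s\in S$.*

*(ii) If $|B_S(w)|\le b$, then $\omega^S_w$ gives mass at least $1/2$ to the set $\{s\in S:\omega^S_w(s)\ge t\}$.*

*Proof.* (i) A walk from $w\ne s$ that first enters $S$ at $s$ has just visited an in-neighbor of $s$ outside $S$. Each of these in-neighbors has load at most $4b$. Hence $m_S(s)\le1+4\Delta b\le\ell$.

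(ii) The claim is clear if $w\in S$. Otherwise $w\in B_S(w)$, and the walk leaves $B_S(w)$ no later than time $\tau_S$. Let $z$ be its first vertex outside $B_S(w)$. There are at most $\Delta b$ possible values of $z$, and each occurs with probability at most $g_S(w,z)$. The values with $g_S(w,z)<t$ therefore have total probability at most $\Delta bt=1/2$. In the remaining case, $g_S(w,z)\ge t$ and $z\notin B_S(w)$. Then $z\in S$, the walk first enters $S$ at $z$, and $\omega^S_w(z)=g_S(w,z)\ge t$. $\square$

Lemma 2 will handle the vertices for which $B_S(w)$ is small. If $B_S(w)$ is large, a random sample is likely to contain one of its elements, but two difficulties remain. Too many vertices may want the same new landmark, and new landmarks may block each other. We deal with the first by sampling popular vertices more often. We deal with the second by a potential function, since blocking makes $B_S(w)$ smaller.

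> **Stage II.** Initially no vertex is assigned. For $i=1,\dots,J$, put $S=S_{i-1}$ and do the following.
>
> 1. Draw a $\mathrm{Poisson}(n/b)$ number of independent uniform vertices and put them in a new set $D$.
> 2. Independently, draw a $\mathrm{Poisson}(n/b)$ number of independent uniform vertices $w$ and query their rows. For each draw with $|B_S(w)|>b$, add a uniform element of $B_S(w)$ to $D$.
> 3. Set $S_i=S\cup D$. Go through the unassigned vertices $w$. Assign $w$ to a bucket $(i,s)$ that satisfies $\omega_w^{S_i}(s)\ge t$ and has fewer than $\ell$ members, if there is one.

**Proposition 4.** *If (9) holds, then Stage II assigns every vertex with probability at least $1-1/n^2$.*

*Proof.* Condition on the state at the beginning of round $i$, and write $S=S_{i-1}$ and $S'=S_i$. Let $A$ and $A'$ be the sets of unassigned vertices before and after the round. Put
$$
a=|A\setminus A'|,\qquad \beta_w=|B_S(w)|,\qquad \beta'_w=|B_{S'}(w)|\le\beta_w .
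$$
Let $F\subseteq S'$ be the set of landmarks $s$ whose bucket $(i,s)$ is full after the round. Step 3 guarantees that
$$
\ell|F|\le a,\qquad\text{and}\qquad \{s\in S':\omega^{S'}_w(s)\ge t\}\subseteq F\ \text{ for all }w\in A'. \tag{10}
$$
Split $A$ into $A_1=\{w\in A:\beta_w\le b\}$ and $A_2=A\setminus A_1$. We bound the two parts separately.

**Case 1: the set $A_1$.** Apply Lemma 2 to $S'$ and use (10). This gives
$$
\tfrac12|A_1\cap A'|\le\sum_{w\in A_1\cap A'}\ \sum_{s\in F}\omega^{S'}_w(s)\le\sum_{s\in F}m_{S'}(s)\le\ell|F|\le a.
$$
Hence
$$
|A_1|\le3a. \tag{11}
$$

**Case 2: the set $A_2$.** For $z\in V$, let
$$
\sigma_z:=\sum_{w\in V:\ \beta_w>b,\ z\in B_S(w)}\frac1{\beta_w}.
$$
If $z\in S$, then $\sigma_z=0$. If $z\notin S$, then by (9) the sum has at most $m_S(z)/t\le8\Delta b^2$ terms. Thus $\sigma_z\le8\Delta b$ for all $z$.

By Poisson thinning, the events $\{z\in D\}$ are independent, with probabilities $q_z=1-e^{-(1+\sigma_z)/b}$. Since $1/(1-e^{-x})\le1+1/x$ for $x>0$, we obtain
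$$
\frac1{q_z}\le1+b,\qquad \frac{\sigma_z}{q_z}\le\sigma_z+b\le\ell. \tag{12}
$$

For $w\in A_2$, define
$$
\zeta_w:=\frac1{\beta_w}\sum_{z\in B_S(w)}\frac{1_{\{z\in D\}}}{q_z},\qquad
\xi_w:=\frac1{\beta_w}\sum_{z\in B_S(w)}\frac{1_{\{z\in D\}}}{q_z}\,1_{\{g_{S'}(w,z)\ge t\}} .
$$
We have $\mathbb E\zeta_w=1$, and (12) gives $\operatorname{Var}\zeta_w\le b/\beta_w\le1$. The quantity $g_{S'}(w,z)$ depends only on $D\setminus\{z\}$, so it is independent of the event $\{z\in D\}$. Moreover, every $z\in B_{S'}(w)$ lies in $B_S(w)$ and satisfies $g_{S'}(w,z)\ge t$. Therefore
$$
\mathbb E\zeta_w^2\le2,\qquad \mathbb E\xi_w\ge\mathbb E\beta'_w/\beta_w. \tag{13}
$$

If $w\in A_2\cap A'$, then by (10) every $z$ that contributes to $\xi_w$ lies in $F$. Together with (12), this yields
$$
\sum_{w\in A_2\cap A'}\xi_w\le\sum_{z\in F}\frac{\sigma_z}{q_z}\le\ell|F|\le a.
$$
For the at most $a$ vertices of $A_2\setminus A'$, we use $\xi_w\le\zeta_w\le2+\zeta_w^2/8$. Altogether,
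$$
\sum_{w\in A_2}\xi_w\le3a+\frac18\sum_{w\in A_2}\zeta_w^2 .
$$
Put $\eta:=\sum_{w\in A_2}(1-\beta'_w/\beta_w)\ge0$. Taking expectations and using (13), we get $|A_2|-\mathbb E\eta\le3\,\mathbb Ea+|A_2|/4$, that is,
$$
|A_2|\le4\,\mathbb Ea+\tfrac43\,\mathbb E\eta. \tag{14}
$$

It remains to combine the two cases. Consider the potential
$$
\Psi:=\sum_{w\in A}\bigl(1+\ln(1+\beta_w)\bigr)\le(1+\ln n)|A|,
$$
and let $\Psi'$ be its value after the round. For $w\in A_2$,
$$
\ln\frac{1+\beta_w}{1+\beta'_w}\ge\frac{\beta_w-\beta'_w}{1+\beta_w}\ge\frac12\Bigl(1-\frac{\beta'_w}{\beta_w}\Bigr).
$$
So replacing each $\beta_w$ by $\beta'_w$ lowers $\Psi$ by at least $\eta/2$. Removing the newly assigned vertices then lowers it by at least $a$. By (11) and (14),
$$
\mathbb E(\Psi-\Psi')\ge\mathbb E\Bigl(a+\frac\eta2\Bigr)\ge\frac{|A|}7\ge\frac{\Psi}{7(1+\ln n)}.
$$
Initially $\Psi\le n^2$. By the choice of $J$ in (8), its expectation after $J$ rounds is at most $n^2\cdot n^{-4}$. Since $\Psi\ge1$ whenever some vertex is unassigned, Markov's inequality finishes the proof. $\square$

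Combining Theorem 1 with Propositions 3 and 4 gives the main result.

**Theorem 2.** *Under Assumptions 1 and 2, there is a randomized algorithm that always outputs $K$ exactly and makes*
$$
O\bigl((\Delta n)^{5/3}\log^2n\bigr)
$$
*queries in expectation, with an absolute implied constant. Its expected number of arithmetic operations is at most $O(\Delta^{O(1)}n^{1.92})$. In particular, this holds for every attractive Gaussian graphical model on a connected graph of maximum degree $\Delta$.*

*Proof.* If $\Delta^5>n$, then $n^2\le(\Delta n)^{5/3}$, and we query and invert all of $\Sigma$. Otherwise, take $b=\lfloor n^{1/3}\Delta^{-5/3}\rfloor\ge1$. Run Stages I and II, and restart both if some vertex remains unassigned. Each attempt succeeds with probability at least $1-3/n^2\ge1/4$. A successful attempt yields a valid directory whether or not (9) holds. Theorem 1 therefore always returns $K$.

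An attempt reads $O((n/b)\log^2n)$ rows and columns in expectation. Since $\ell/t=18\Delta^2b^2$, the expected total number of queries is
$$
O\Bigl(\Bigl(\frac{n^2}{b}+n\Delta^5b^2\Bigr)\log^2n\Bigr), \tag{15}
$$
which is the stated bound.

We now count operations. Square matrices of order $k$ can be multiplied in $O(k^\theta)$ operations with $\theta=2.376$ [5]. All principal submatrices of $\Sigma$ are invertible by Lemma 1, so block recursion inverts them at the same cost.

Let $k$ be the number of distinct vertices whose rows are read in an attempt. The binomial and Poisson counts in each round have conditional second moment $O((n/b)^2)$, so $\mathbb Ek^2=\widetilde O((n/b)^2)$. In each round, we compute $\Sigma_{SS}^{-1}$, the matrix $\Phi=\Sigma_{VS}\Sigma_{SS}^{-1}$, and the values (4) for the sampled rows. This takes $O(nk^{\theta-1})$ operations.

To evaluate (5), put $U'=U\setminus S$ and $\Gamma=\Sigma_{U'U'}-\Phi_{U'S}\Sigma_{SU'}$. Block inversion gives
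$$
(\Sigma_{WW}^{-1})_{U'S}=-\Gamma^{-1}\Phi_{U'S},\qquad
(\Sigma_{WW}^{-1})_{SS}=\Sigma_{SS}^{-1}\bigl(I+\Sigma_{SU'}\Gamma^{-1}\Phi_{U'S}\bigr).
$$
Only row $u$ is needed, so one evaluation costs $O(\Delta^2k+\Delta^3)$. There are $n\Delta J$ evaluations, and the offers are counted by (7). The expected total is
$$
\Delta^{O(1)}\,\widetilde O\bigl(n(n/b)^{\theta-1}+nb^2\bigr). \tag{16}
$$
For our choice of $b$, the exponent of $n$ is $(2\theta+1)/3<1.92$. $\square$

Theorem 2 contains no minimum edge strength and no condition number. The reason is that Propositions 1 and 2 compare an edge only with the lighter edges at the same vertex, while the construction of the directory uses only probabilities and degrees. The query bound is $o(n^2)$ for degrees up to $n^{1/5-\varepsilon}$.

**Remark 1.** If running time is the main concern, take $b=\lfloor n^{(\theta-1)/(\theta+1)}\rfloor$ in (15) and (16). For fixed $\Delta$, both the queries and the operations are then $O(n^{1.82})$.

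## 5 Examples

In this section, we apply Theorem 2 to three other oracles and then show that the sign constraint is needed.

The first two applications share a reduction. Suppose that matrices $L$ and $Z$ satisfy
$$
L\mathbf 1=0,\qquad e_o^TZ=0,\qquad LZ=I-e_o\mathbf 1^T. \tag{17}
$$
Multiplying out gives $(L+e_oe_o^T)(Z+\mathbf 1\mathbf 1^T)=I$. If in addition $Z\ge0$ and $L$ has nonpositive off-diagonal entries, then $K=L+e_oe_o^T$ satisfies Assumption 1.

**Example 1 (effective resistances).** Let $L$ be the Laplacian of a connected undirected graph with maximum degree $\Delta$ and arbitrary positive weights. The oracle returns $R_{uv}=(e_u-e_v)^TL^+(e_u-e_v)$. Put
$$
Z=(I-\mathbf 1e_o^T)L^+(I-e_o\mathbf 1^T),\qquad\text{so that}\qquad Z_{uv}=\tfrac12(R_{uo}+R_{ov}-R_{uv}).
$$
Then (17) follows from $LL^+=I-\mathbf 1\mathbf 1^T/n$, and $Z\ge0$ because $R$ is a metric. Hence the graph and all its weights can be recovered from $O((\Delta n)^{5/3}\log^2n)$ resistance queries in expectation. This closes the gap noted in [1] for all connected bounded-degree graphs. It also covers totally positive Hüsler–Reiss models for multivariate extremes, whose variogram is the resistance matrix of the underlying weighted graph [12].

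**Example 2 (hitting times).** Let $P$ be an irreducible Markov chain, not necessarily reversible, with in-degrees and out-degrees at most $\Delta$. The oracle returns the mean hitting time $H_{uv}$, with $H_{vv}=0$. Let $\pi$ be the unknown stationary distribution, and put $L=\operatorname{Diag}(\pi)(I-P)$.

The mean return time to $v$ is $1/\pi_v$, so conditioning on the first step gives $LH=\pi\mathbf 1^T-I$. It follows that $Z_{uv}:=H_{uo}+H_{ov}-H_{uv}$ satisfies (17). Also $Z\ge0$, by the triangle inequality for hitting times. Theorem 2 recovers $L$. We then obtain $\pi=LHe_o+e_o$, and hence $P$, within the same query bound.

**Example 3 (personalized PageRank).** Let $P$ be as in Example 2, and let $\alpha\in(0,1)$ be known. The personalized PageRank matrix is $\alpha(I-(1-\alpha)P)^{-1}$. It is nonnegative, and its inverse has nonpositive off-diagonal entries and the same graph as $P$. Theorem 2 applies directly.

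**Example 4 (two negative partial correlations).** Let $n\ge4$ be even. Take a path on $n/2$ vertices and attach one leaf to each of them. Let $M$ be the adjacency matrix of this tree and put $K_0=4I-M$. Its eigenvalues lie in $[1,7]$. For distinct leaves $x,y$, define
$$
\Sigma^{xy}:=K_0^{-1}+\delta(e_xe_y^T+e_ye_x^T),\qquad \delta=\tfrac1{14}.
$$
This matrix is entrywise positive and positive definite, with condition number at most $15$.

Let $x'$ be the neighbor of $x$ and put $f_x=K_0e_x=4e_x-e_{x'}$. Define $y'$ and $f_y$ in the same way. With $\gamma=\delta/(1-16\delta^2)$, the Woodbury formula gives
$$
(\Sigma^{xy})^{-1}=K_0-\gamma(f_xf_y^T+f_yf_x^T)+4\delta\gamma(f_xf_x^T+f_yf_y^T).
$$
The graph of this matrix contains the tree and the edge $xy$, and has maximum degree at most $5$. Its only positive off-diagonal entries are on the edges $xy'$ and $x'y$.

Consider an algorithm that recovers the graph with probability at least $2/3$ on $K_0^{-1}$ and on every $\Sigma^{xy}$. The inputs $K_0^{-1}$ and $\Sigma^{xy}$ have different graphs, but give the same answers unless the pair $\{x,y\}$ is queried. On input $K_0^{-1}$, the algorithm must therefore query each pair of leaves with probability at least $1/3$. Its expected number of queries is at least $\frac13\binom{n/2}{2}=\Omega(n^2)$.

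## 6 Conclusions

We have shown that every connected attractive Gaussian graphical model of bounded degree can be recovered exactly with subquadratically many covariance queries and arithmetic operations. The result needs no assumption on treewidth, genericity, edge strength or conditioning. It extends to nonsymmetric M-matrices, and hence to several random walk oracles. It fails once two partial correlations are allowed to be negative.

Two questions remain. First, we do not claim that the exponent $5/3$ is optimal, and a polynomial gap separates it from the $\Omega(\Delta n)$ lower bound of [10]. Second, our guarantees are for the exact oracle of [1, 10]. A version for sample covariances would need a lower bound on the edge strengths and a stability analysis of the measure (5), which we have not carried out.

## References

1. H. Bennett, M. Black, A. Nayyeri, E. Warton. Graph inference with effective resistance queries. arXiv:2502.18350 (2025).
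2. A. Berman, R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM (1994).
3. A. Buraczewski, P. Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619 (2026).
4. S. Burova, F. Calvillo, G. Lugosi, P. Zwiernik. Testing properties of trees in graphical models with covariance queries. arXiv:2605.15996 (2026).
5. D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9 (1990).
6. J. Hoskins, C. Musco, C. Musco, C. Tsourakakis. Inferring networks from random walk-based node similarities. *NeurIPS* (2018).
7. S. Kannan, C. Mathieu, H. Zhou. Graph reconstruction and verification. *ACM Trans. Algorithms* 14 (2018).
8. S. Karlin, Y. Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.* 52/53 (1983).
9. J. Kelner, F. Koehler, R. Meka, A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS* (2020).
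10. G. Lugosi, J. Truszkowski, V. Velona, P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. *J. Mach. Learn. Res.* 22 (2021).
11. J. Misra, D. Gries. Finding repeated elements. *Sci. Comput. Program.* 2 (1982).
12. F. Röttger, S. Engelke, P. Zwiernik. Total positivity in multivariate extremes. *Ann. Statist.* 51 (2023).
13. M. Slawski, M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.* 473 (2015).
14. M. Thorup, U. Zwick. Compact routing schemes. *SPAA* (2001).
15. D. M. Wittmann, D. Schmidl, F. Blöchl, F. J. Theis. Reconstruction of graphs based on random walks. *Theoret. Comput. Sci.* 410 (2009).
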